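# Logarithm Laws for Nonlinear Self-Tuning Regulation with Analytic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading almost-sure asymptotics of the regret of the regulator that combines global nonlinear least squares with certainty-equivalence minimum-variance control. The set point is constant, the noise is i.i.d. and sub-Gaussian, the plant is incrementally minimum phase and nondegenerate, and the optimization tolerance tends to zero. The models form a compact, uniformly analytic family whose input gain is bounded away from zero. Overparameterized deep tanh, sigmoid and softplus networks with such a gain are admitted, and neither probing nor identifiability is required. First, the regret is expressed, up to $o(\log T)$, through an explicit Gaussian functional of the least-squares criterion. Second, if the parameters giving the optimal control law are nowhere dense, the regret has exact order $\log T$ and the state-dependent input gain is identified along that law. For networks with an additive input and an unknown constant gain, the regret divided by $\log T$ converges to the noise variance times the statistical dimension of a tangent cone. Finally, such a limit need not exist in general: in a four-parameter example, the limit points fill the interval $[2,3]$ almost surely.

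## 1 Introduction

### 1.1 Background and motivation

A self-tuning regulator (STR) fits a model by least squares (LS) and applies the input that would be optimal if that model were correct [2]. For linear plants, the price of this certainty-equivalence (CE) rule is known exactly. Under standard conditions, the excess cost over $T$ steps, called the regret, is asymptotic to $r\sigma^2\log T$. Here $\sigma^2$ is the noise variance and $r$ is the number of parameters in the control law. This is the logarithm law of Guo [4].

Li [1] recently proved that the STR remains stable and asymptotically optimal when nonlinear least squares (NLS) is performed over a compact model family, such as a neural network. With $d$ parameters and light-tailed noise, the regret bound is $O(T^{d/(d+2)}(\log T)^{2/(d+2)})$, which is almost linear for a large network. The examples attaining this bound use nonsmooth models. They leave open what the regulator actually pays with smooth networks, and whether it obeys a logarithm law.

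Two degeneracies must be understood. First, an overparameterized network is singular: near the true function, the model class resembles a nonconvex cone rather than a vector space. Second, all models that prescribe the optimal control law fit the optimal closed loop equally well, whatever they predict for other inputs. Only the regulator's own errors distinguish them, and these errors have logarithmic energy. The two effects contribute terms of the same order to the LS criterion but evolve on different time scales. This paper determines how they interact.

### 1.2 Related work

For linear plants, stability and optimality of LS-based regulators were proved in [3], and logarithm laws in [4]. Liu [5] treated the unmodified linear regulator with unknown gain, obtained its logarithm law, and showed that the regulator's errors identify the gain. These works allow unconstrained estimates, martingale noise and general bounded references, so they are not contained in the present results. Polylogarithmic regret without full identifiability was obtained for degenerate linear-quadratic problems in [8].

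For nonlinear models, Lai and Zhu [6] proved a logarithm law for NLS prediction under identification and a positive-definite limiting information matrix. The information condition is destroyed by either of the degeneracies above. Stability and tracking under monotonicity conditions and attenuating excitation were established in [7]. The regulator studied here is that of [1], and two devices are taken from that paper: its bound on signal peaks and its last-visit argument.

In statistics, tangent cones of singular models go back to Chernoff [9]. Limit distributions for nonidentifiable regression and analytic models with exogenous data are developed in [10, 11]. The term *statistical dimension* follows [12], where the cones are convex. The Noetherian argument in Lemma 1 is a form of the Bautin-ideal method [13], and Lemma 4 adapts the proof of the almost-sure central limit theorem [14]. In the present problem, part of the information is created by the estimation errors through feedback, which changes the limiting problem.

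### 1.3 Main contributions and organization

The following results hold for a constant set point and a vanishing optimization tolerance, under the analyticity, gain, minimum-phase, noise and nondegeneracy conditions of Assumptions 1–4.

1. The regret is determined up to $o(\log T)$ without any identifiability or rank condition (Theorem 2). The model may be nonaffine in the input.
2. If the parameters giving the optimal law are nowhere dense, the input gain is identified along that law, and the regret lies between two explicit multiples of $\log T$ (Theorem 3). The multiples coincide for regular models, and for arbitrarily singular networks with an additive input and an unknown constant gain (Corollary 1).
3. The logarithm law can fail, even for a linear plant with a bilinear parameterization and Gaussian noise (Proposition 1).

Sections 2 and 3 describe the problem and the regulator. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Appendix A treats the counterexample and Appendix B proves two probabilistic lemmas.

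## 2 Problem Formulation

### 2.1 Notation

The Euclidean norm is $|\cdot|$. The positive constants $C,c$ may change between occurrences, and in pathwise estimates they may depend on the sample path. Put $\ell_t=\log\log(t+e^e)$. The logarithmic average of a sequence is
$$\mathbb A_T[c_t]=\frac1{\log T}\sum_{3\le t<T}\frac{c_t}{t}.$$

### 2.2 System and assumptions

Let $p\ge1$, $q\ge0$ and $n=p+q$. The plant is
$$y_{t+1}=f(\theta^*,x_t,u_t)+w_{t+1},\qquad x_t=(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q})\in\mathbb R^n, \tag{1}$$
with deterministic $x_0$. Write $\varphi=(x,u)$. After a shift of the output, the set point is zero.

**Assumption 1 (Uniformly analytic models).** The set $\Theta\subset\mathbb R^d$ is compact and semialgebraic, and contains $\theta^*$. The function $f$ is real analytic near $\Theta\times\mathbb R^{n+1}$. For some $L,b>0$ and all $\theta,\vartheta,\varphi$,
$$|f(\theta,\varphi)-f(\vartheta,\varphi)|+|\partial_uf(\theta,\varphi)-\partial_uf(\vartheta,\varphi)|\le L(1+|\varphi|)|\theta-\vartheta|,\qquad |\partial_uf(\theta,\varphi)|\ge b. \tag{2}$$
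Moreover, there are a compact subset $\mathcal S$ of a Euclidean space and a function $\Psi$, real analytic near $\mathcal S\times\{0\}$, with the following property. For each $(\theta,\varphi)$, some $s\in\mathcal S$ satisfies
$$f(\theta,\varphi+\xi)-f(\theta,\varphi)=\Psi(s,\xi)\quad\text{for all small }\xi. \tag{3}$$

By (3), every derivative of $f$ in $\varphi$ of positive order is bounded. Hence $f(\theta,x,u)=0$ has a unique solution $u=\psi(\theta,x)$, and $|\psi(\theta,x)|\le C(1+|x|)$. The optimal control law is $\psi_*=\psi(\theta^*,\cdot)$.

**Remark 1 (Neural networks).** Let $\varsigma(a)=(1+e^{-a})^{-1}$. Then $\tanh a=2\varsigma(2a)-1$, and
$$\varsigma(a+v)=\frac{\varsigma(a)e^v}{1+\varsigma(a)(e^v-1)},\qquad \log\frac{1+e^{a+v}}{1+e^a}=\log\bigl(1+\varsigma(a)(e^v-1)\bigr).$$
Thus the increment of a tanh, sigmoid or softplus unit is analytic in the increment of its argument and in one number from $[0,1]$. Every finite feedforward network of such units and linear units therefore satisfies (3), with $s$ consisting of the weights and these numbers. The Lipschitz bound in (2) follows layer by layer, since the activations have bounded first and second derivatives. The gain bound is a separate restriction, also used in [1, Remark 2]. It holds, for example, when $u$ enters additively or through a dominant direct connection.

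Put $z_t=f(\theta^*,\varphi_t)=y_{t+1}-w_{t+1}$. An initial state and an arbitrary real sequence $(z_t,w_{t+1})$ determine a trajectory of (1).

**Assumption 2 (Incremental minimum phase).** There are $C<\infty$ and $\lambda\in(0,1)$ such that any two trajectories of the true plant satisfy
$$|x_t-x_t'|\le C\lambda^t|x_0-x_0'|+C\sum_{s<t}\lambda^{t-s}\bigl(|z_s-z_s'|+|w_{s+1}-w_{s+1}'|\bigr). \tag{4}$$

**Assumption 3 (Noise).** The $w_t$ are identically distributed and adapted to a filtration $(\mathscr F_t)$, and $w_{t+1}$ is independent of $\mathscr F_t$. They have mean zero and variance $\sigma^2>0$, and $\mathbb Ee^{vw_t}\le e^{\nu v^2/2}$ for some $\nu$ and all $v\in\mathbb R$.

Extend the i.i.d. noise to $t\le0$, and include these variables in $\mathscr F_0$. By (4), starting the optimal closed loop $z_t\equiv0$ in the remote past gives a stationary ergodic solution $\bar x_t$, with $|\bar x_t|\le C\sum_{j\ge0}\lambda^j(1+|w_{t-j}|)$. Its law $\mu$ is therefore sub-Gaussian. Without noise, this loop converges to a unique equilibrium. The norm of $L^2(\mu)$ is written $\|\cdot\|$.

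**Assumption 4 (Nondegeneracy).** The zero set of every nonzero real-analytic function on $\mathbb R^n$ is $\mu$-null.

**Remark 2.** Assumptions 2 and 4 concern only the true plant. Both are automatic when $q=0$ and the noise has no atoms. For linear plants, (4) is the usual minimum-phase condition.

Assumption 4 plays the role of coprimeness in [4, 5]. It holds if the noise has no atoms and the optimal closed loop, linearized at its equilibrium, is controllable from $w$. To see this, fix an initial state. For large $m$, zero noise during $m-n$ steps brings the state near the equilibrium, so the analytic map $(w_1,\dots,w_m)\mapsto x_m$ covers an open set. Its composition with a nonzero analytic function is then nonzero, and by Fubini's theorem it vanishes with probability zero. Integrating over the initial state with respect to $\mu$ and letting $m\to\infty$ proves the claim.

### 2.3 Regret and closed-loop equivalence

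The regret is $\mathcal R_T=\sum_{t<T}z_t^2$. By the martingale strong law,
$$\sum_{t<T}y_{t+1}^2-\sum_{t<T}w_{t+1}^2=(1+o(1))\mathcal R_T+O(1)\quad\text{a.s.}$$
The errors of a model in prediction and in gain, along the optimal law, are
$$g_\theta(x)=f(\theta,x,\psi_*(x)),\qquad \beta_\theta(x)=\partial_uf(\theta,x,\psi_*(x))-\partial_uf(\theta^*,x,\psi_*(x)). \tag{5}$$
Define the compact sets
$$\Theta_0=\{\theta\in\Theta:g_\theta\equiv0\},\qquad \Theta_1=\{\theta\in\Theta_0:\beta_\theta\equiv0\}.$$
The models in $\Theta_0$ are exactly those that prescribe the optimal law. Data from the optimal closed loop cannot distinguish them.

## 3 Adaptive Control Algorithm

Let $Q_t(\theta)=\sum_{s<t}[y_{s+1}-f(\theta,\varphi_s)]^2$, and let $e_t\ge0$ be a bounded sequence of tolerances.

**Algorithm 1.** At time $t$, select any $\mathscr F_t$-measurable $\hat\theta_t\in\Theta$, and the input $u_t$, according to
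$$Q_t(\hat\theta_t)\le\min_\Theta Q_t+e_t,\qquad u_t=\psi(\hat\theta_t,x_t). \tag{6}$$

For constant $e_t$, in particular for exact minimization, this is the regulator of [1]. No delay, hysteresis, probing signal or tie-breaking rule is added.

## 4 Main Results

Assumptions 1–4 are in force throughout.

### 4.1 Lemmas on the geometry of the model family

For $\varrho>0$ and $a\ge1$, let $H$ be the real Hilbert space of functions that are holomorphic on $\Omega=\{x\in\mathbb C^n:|\operatorname{Im}x|<\varrho\}$, are real on $\mathbb R^n$, and satisfy
$$\|h\|_H^2=\int_\Omega|h(x)|^2e^{-2a|\operatorname{Re}x|}\,dx<\infty.$$
Its inner product is $\langle\cdot,\cdot\rangle$. By the mean-value property and Cauchy's estimate, evaluation at a real point has the form $h(x)=\langle h,\kappa_x\rangle$, where
$$\|\kappa_x\|_H\le Ce^{a|x|},\qquad \|\kappa_x-\kappa_{x'}\|_H\le C|x-x'|\bigl(e^{a|x|}+e^{a|x'|}\bigr). \tag{7}$$
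The map $H\to L^2(\mu)$ is continuous, and it is injective by Assumption 4.

**Lemma 1 (Equivalence of norms).** *There are $\varrho,a,N$ such that every $g_\theta$ extends to an element of $H$ and the following holds. Let $\mathcal C$ be the closure in $H$ of $\{cg_\theta:c\ge0,\ \theta\in\Theta\}$. On $\mathcal C$, the quantities $\|h\|_H$, $\|h\|$ and $J(h)=\max_{|\alpha|\le N}|\partial^\alpha h(0)|$ are equivalent. Closed bounded subsets of $\mathcal C$ are compact.*

For $\theta\in\Theta_0$, the tangent cone $K_\theta$ is the set of limits in $L^2(\mu)$ of $\tau_j^{-1}g_{\theta_j}$, where $\theta_j\to\theta$ in $\Theta$ and $\tau_j\to0^+$. By Lemma 1 these are also limits in $H$. The set $\mathcal K=\{(\theta,h):\theta\in\Theta_0,\ h\in K_\theta\}$ is closed.

**Lemma 2 (Approximation by cones).** *For all $M,\epsilon>0$ there is $\gamma>0$ such that the following holds for all small $\tau>0$. Each $\theta\in\Theta$ with $\|g_\theta\|\le M\tau$ admits a pair $(\theta^0,h)\in\mathcal K$ with*
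$$|\theta-\theta^0|\le\tau^\gamma,\qquad \|\tau^{-1}g_\theta-h\|_H\le\epsilon. \tag{8}$$
*Conversely, each $(\theta^0,h)\in\mathcal K$ with $\|h\|\le M$ admits a $\theta\in\Theta$ satisfying (8).*

The operator $\Sigma=\int\kappa_x\otimes\kappa_x\,d\mu$ has finite trace, and $\langle\Sigma h,h\rangle=\|h\|^2$. Let $Z$ be a centered Gaussian vector in $H$ with covariance $\sigma^2\Sigma$. The process $\langle Z,h\rangle$ has covariance $\sigma^2\int hh'\,d\mu$, so the next two definitions do not depend on the choice of $H$.

The *statistical dimension* of a cone $K\subset\mathcal C$ is
$$\delta(K)=\sigma^{-2}\,\mathbb E\,m(K)^2,\qquad m(K)=\sup\{\langle Z,h\rangle:h\in K,\ \|h\|\le1\}. \tag{9}$$
It is finite, and it equals $\dim K$ when $K$ is a subspace.

For a continuous function $\Lambda$ on $\Theta_0$, consider
$$\max_{(\theta,h)\in\mathcal K}\ \bigl\{2\langle Z,h\rangle-\|h\|^2-\Lambda(\theta)\bigr\}. \tag{10}$$
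Section 5.4 shows that the maximizing $h$, denoted by $h_\Lambda$, is almost surely unique. Put
$$\mathfrak D(\Lambda)=\mathbb E\|h_\Lambda\|^2,$$
where the expectation is over $Z$ only. This functional is bounded, and it is unchanged when a constant is added to $\Lambda$.

### 4.2 Closed-loop regret and gain identification

#### 4.2.1 The regret formula

The first theorem provides the rates on which the exact analysis rests.

**Theorem 1 (Convergence rates).** *Under Assumptions 1–4, the regulator (6) with bounded tolerances satisfies, almost surely,*
$$\mathcal R_T=O(\log T),\qquad \sup_x e^{-a|x|}\,|\psi(\hat\theta_t,x)-\psi_*(x)|=O\Bigl(\sqrt{\ell_t/t}\Bigr).$$

**Theorem 2 (Exact regret).** *Under Assumptions 1–4, if $e_t\to0$, then*
$$\mathcal R_T=\sum_{1\le t<T}\frac{\mathfrak D(Q_t|_{\Theta_0})}{t}+o(\log T)\qquad\text{a.s.} \tag{11}$$

In (10), the variable $h$ is the rescaled error in the control law. The penalty $\Lambda$ records the evidence gathered about models that share the optimal law. The estimator balances this evidence against the amount of noise that each cone $K_\theta$ can fit.

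#### 4.2.2 Logarithm laws

For $\theta\in\Theta_0$, let $\bar K_\theta$ be the union of the cones $K_\vartheta$ over all $\vartheta$ with $f(\vartheta,\cdot)\equiv f(\theta,\cdot)$. Define
$$\delta_-=\lim_{\epsilon\downarrow0}\ \inf\{\delta(\bar K_\theta):\theta\in\Theta_0,\ \operatorname{dist}(\theta,\Theta_1)\le\epsilon\},\qquad \delta_+=\delta\Bigl(\bigcup_{\theta\in\Theta_1}K_\theta\Bigr).$$

**Theorem 3 (Gain identification and exact order).** *Suppose Assumptions 1–4 hold, $e_t\to0$, and $\Theta_0$ is nowhere dense in $\Theta$. Then, almost surely, $\operatorname{dist}(\hat\theta_t,\Theta_1)\to0$ and*
$$\frac{\sigma^2}2\le\sigma^2\delta_-\le\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\sigma^2\delta_+<\infty. \tag{12}$$

In particular, the gain error $\beta_{\hat\theta_t}(x)$ tends to zero for every $x$. If $\Theta$ is a box, analyticity makes $\Theta_0$ nowhere dense unless every model already prescribes the optimal law.

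**Corollary 1 (Logarithm laws).** *Assume the hypotheses of Theorem 3.*

*(i) Let $f=c\,[u+\phi(\vartheta,x)]$, where $(c,\vartheta)\in\Theta=I\times\Theta'$ and $0\notin I$. Let $K$ be the cone of all limits in $L^2(\mu)$ of $\tau_j^{-1}[\phi(\vartheta_j,\cdot)-\phi(\vartheta^*,\cdot)]$, with $\vartheta_j\in\Theta'$ and $\tau_j\to0^+$. Then*
$$\hat c_t\to c^*,\qquad \mathcal R_T/\log T\to\sigma^2\delta(K)\qquad\text{a.s.}$$

*(ii) Suppose $\Theta_1=\{\theta^*\}$ and $\theta^*$ is interior to $\Theta$. Suppose also that $\int\nabla_\theta g_\theta\nabla_\theta g_\theta^\top\,d\mu$ has rank $r$ at $\theta^*$, and that $\Theta_0$ is a smooth submanifold of codimension $r$ near $\theta^*$. Then $\hat\theta_t\to\theta^*$ and $\mathcal R_T/\log T\to r\sigma^2$ almost surely.*

**Remark 3.** For $q=0$ and Gaussian noise, part (i) applies to every network $\phi$ of Remark 1 that depends on its weights, with weights in a box and any true weight vector. The sign of the gain may be unknown. For a linear model with $\theta^*$ interior to a box, part (ii) gives $r=p+q$, in agreement with [4, 5].

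The constant in part (i) need not be an integer. Take the known gain $c=1$, the true function zero, and
$$\phi=a_1b_1y_t+a_1b_2y_{t-1}+a_2b_1y_{t-2}+a_2b_2y_{t-3},\qquad a_i,b_i\in[-1,1].$$
Then $K$ is the three-dimensional cone of $2\times2$ matrices of rank at most one. The variable $m(K)/\sigma$ is the largest singular value of a standard Gaussian $2\times2$ matrix. It equals $(\rho_1+\rho_2)/\sqrt2$, where $\rho_1^2,\rho_2^2$ are independent $\chi_2^2$ variables. Hence $\mathcal R_T\sim(2+\pi/2)\sigma^2\log T$.

#### 4.2.3 Failure of the logarithm law

**Proposition 1.** *Let $p=3$, $q=0$, $\Theta=[-\frac12,\frac12]^4$, $\theta^*=0$ and*
$$f=(1+a_1b_1)u_t+a_1b_2y_t+a_2b_1y_{t-1}+a_2b_2y_{t-2}. \tag{13}$$
*Let the noise be standard Gaussian and let $e_t\to0$. Then, almost surely, the set of limit points of $\mathcal R_T/\log T$ is $[2,3]$.*

Here $\delta_-=2$ and $\delta_+=3$, so both bounds in (12) are attained on the same trajectory. In particular, the functional in (11) cannot in general be replaced by a constant, even a random one. The proof is in Appendix A.

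## 5 Proofs

Three auxiliary lemmas are needed. The first two are proved in Appendix B.

**Lemma 3 (Martingale fields).** *Let $a_t(\theta)$ be $\mathscr F_t$-measurable, with $a_t(\theta^*)=0$ and $|a_t(\theta)-a_t(\vartheta)|\le c_t|\theta-\vartheta|$. Put $A_t=\sum_{s<t}a_s^2$ and $N_t=\sum_{s<t}a_sw_{s+1}$. Let $V_t\ge3+\log(1+t)+\sum_{s<t}c_s^2$ be nondecreasing and possibly path-dependent. Almost surely, for all $\theta,\vartheta,t$ and all $\tau\in\{0,1,2,4,8,\dots\}$ with $\tau\le t$,*
$$|A_t(\theta)-A_t(\vartheta)|+|N_t(\theta)-N_t(\vartheta)|\le CV_t|\theta-\vartheta|^{1/2}, \tag{14}$$
$$|N_t(\theta)-N_\tau(\theta)|^2\le C\,[A_t(\theta)-A_\tau(\theta)+V_t^{-1}]\log V_t. \tag{15}$$

Put $t^-=\lfloor t/\log t\rfloor$ for $t\ge3$, and
$$Z_t=t^{-1/2}\sum_{s<t}\kappa_{\bar x_s}w_{s+1}.$$
Let $\bar x$ have law $\mu$ and be independent of $Z$.

**Lemma 4 (Logarithmic averages).** *Let $P(\zeta,x)=C(1+\|\zeta\|_H)^Ce^{C|x|}$, with $C$ deterministic. Let $F$ be continuous on $C(\Theta_0)\times H\times\mathbb R^n$, with $|F(\Lambda,\zeta,x)|\le P(\zeta,x)$ and*
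$$|F(\Lambda,\zeta,x)-F(\Lambda,\zeta',x')|\le[P(\zeta,x)+P(\zeta',x')]\,(\|\zeta-\zeta'\|_H+|x-x'|).$$
*Put $\bar F(\Lambda)=\mathbb EF(\Lambda,Z,\bar x)$. For every adapted sequence $\Lambda_t\in C(\Theta_0)$,*
$$\mathbb A_T\bigl[F(\Lambda_{t^-},Z_t,\bar x_t)-\bar F(\Lambda_{t^-})\bigr]\to0\quad\text{a.s.}$$

**Lemma 5 (Last visits, after [1]).** *Let $I$ be a finite set of times, and suppose $\sum_{s\in I,\,s\le t}d_{s,t}^2\le B$ for each $t\in I$. Suppose $I$ is split into $m$ classes, with $|d_{s,s}-d_{s,t}|\le\epsilon_s$ whenever $s\le t$ belong to one class. Then*
$$\sum_{s\in I}d_{s,s}^2\le2mB+2\sum_{s\in I}\epsilon_s^2.$$

*Proof.* Sum the inequality $d_{s,s}^2\le2d_{s,t}^2+2\epsilon_s^2$, with $t$ the last time in the class of $s$. ∎

### 5.1 Proof of Lemma 1

*Step 1: a compact family of germs.* Replace $\mathcal S$ by the closure of the points used in (3), and subtract $\Psi(s,0)$ from $\Psi$. Then $\Psi(s,0)\equiv0$, and $|\partial_u\Psi(s,0)|\ge b$ on $\mathcal S$. The implicit function theorem gives an analytic $\upsilon(s,\xi)$, for small $\xi\in\mathbb R^n$, with $\upsilon(s,0)=0$ and $\Psi(s,\xi,\upsilon(s,\xi))=0$.

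Let $s,s^*$ correspond to $\theta,\theta^*$ at the point $(x,\psi_*(x))$. Then $\psi_*(x+\xi)=\psi_*(x)+\upsilon(s^*,\xi)$. With $\mathbf s=(s,s^*)\in\mathcal S^2$,
$$g_\theta(x+\xi)-g_\theta(x)=\Psi(s,\xi,\upsilon(s^*,\xi))=:\Gamma(\mathbf s,\xi)=\sum_\alpha c_\alpha(\mathbf s)\xi^\alpha.$$

*Step 2: finitely many derivatives control each germ.* Fix $\mathbf s_0\in\mathcal S^2$. The analytic germs at $(\mathbf s_0,0)$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. The ideal $\mathfrak a$ generated by all the $c_\alpha$ is thus generated by those with $|\alpha|\le N$, for some $N$.

Truncating the series gives $\Gamma\in\mathfrak a+\mathfrak m^j$ for every $j$. Krull's intersection theorem yields $\Gamma\in\mathfrak a$. Hence $\Gamma=\sum_{|\alpha|\le N}c_\alpha\Gamma_\alpha$ on a complex neighborhood of $(\mathbf s_0,0)$, with bounded holomorphic $\Gamma_\alpha$.

Finitely many such neighborhoods cover $\mathcal S^2\times\{0\}$. There are therefore $N,\varrho,C$, independent of $\theta$ and of $x\in\mathbb R^n$, such that
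$$\sup_{\xi\in\mathbb C^n,\ |\xi|\le3\varrho}|g_\theta(x+\xi)|\le CJ_x,\qquad J_x=\max_{|\alpha|\le N}|\partial^\alpha g_\theta(x)|.$$
These local holomorphic extensions agree on their overlaps by the identity theorem.

*Step 3: propagation.* Cauchy's estimate gives $J_{x'}\le CJ_x$ for real $x'$ with $|x'-x|\le\varrho$. Iterating along a segment gives, for a suitable $a\ge1$,
$$|g_\theta(x)|\le Ce^{(a-1)|\operatorname{Re}x|}J(g_\theta),\qquad |\operatorname{Im}x|<3\varrho.$$
By Montel's theorem and dominated convergence, the functions $g_\theta/J(g_\theta)$, $\theta\notin\Theta_0$, have compact closure in $H$. Each element of this closure has $J=1$, so it is nonzero in $H$ and in $L^2(\mu)$. Both norms are therefore bounded above and below on the closure. Homogeneity proves the lemma. ∎

### 5.2 Proof of Lemma 2

Choose $M'$ so that $h\in\mathcal C$ and $\|h\|\le M$ imply $J(h)<M'$. The set $\mathcal C'=\{h\in\mathcal C:J(h)\le M'\}$ is compact. Let $\mathsf j(h)$ list the derivatives of $h$ at zero up to order $N'\ge N$.

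For large $N'$ and small $\epsilon'$, any $h,h'\in\mathcal C'$ with $|\mathsf j(h)-\mathsf j(h')|\le\epsilon'$ satisfy $\|h-h'\|_H\le\epsilon$. Otherwise compactness would give two distinct elements of $H$ with the same Taylor series. Fix such $N'$ and $\epsilon'$. For $0<\tau\le1$, put
$$E_\tau=\{(\theta,\tau^{-1}\mathsf j(g_\theta)):\theta\in\Theta,\ J(g_\theta)\le M'\tau\}.$$
These sets are nonempty and uniformly bounded. Let $E_0$ be the compact set of their limit points as $\tau\to0$. Each point of $E_0$ equals $(\theta^0,\mathsf j(h))$ for some $(\theta^0,h)\in\mathcal K$ with $h\in\mathcal C'$. Conversely, every pair in $\mathcal K$ with $\|h\|\le M$ occurs in this way.

Since $\mathsf j(g_\theta)$ is analytic in $\theta$, the family $E_\tau$ is globally subanalytic. Two standard facts apply [15]. Globally subanalytic sets are closed under Boolean operations and projections. A globally subanalytic function of $\tau>0$ either vanishes near zero or is asymptotic there to a nonzero multiple of a power of $\tau$.

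For $v\in E_0$, the function $\operatorname{dist}(v,E_\tau)$ has lower limit zero, so by these facts it tends to zero. By compactness, the Hausdorff distance between $E_\tau$ and $E_0$ then tends to zero. This distance is also globally subanalytic, so it is at most $\tau^\gamma$ for some $\gamma>0$ and all small $\tau$. Both assertions follow once $\tau^\gamma\le\epsilon'$. ∎

### 5.3 Proof of Theorem 1

Put $D_t(\theta)=f(\theta,\varphi_t)-f(\theta^*,\varphi_t)$, and
$$S_t=\sum_{s<t}D_s^2,\qquad M_t=\sum_{s<t}D_sw_{s+1},\qquad B_T=1+\max_{t<T}S_t(\hat\theta_t).$$
Then $z_t=-D_t(\hat\theta_t)$ and $Q_t-Q_t(\theta^*)=S_t-2M_t$. Therefore
$$S_t(\hat\theta_t)\le e_t+2M_t(\hat\theta_t). \tag{16}$$

*Step 1: a preliminary bound.* This step follows [1]. Set $X_0=1$ and $X_{t+1}=\lambda X_t+1+|z_t|+|w_{t+1}|$. Comparison with the equilibrium in (4) gives $1+|\varphi_t|\le CX_t$, and hence $|z_t|\le CX_t$.

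Let $\gamma_0=(1-\lambda)/2$. Split $\Theta$ into a fixed finite number of cells, on each of which $D_t$ varies by at most $\gamma_0X_t/2$. Call $t<T$ exceptional if $|z_t|>\gamma_0X_t>2\sqrt{B_T}$. Two exceptional times $s<t$ with estimates in the same cell would give $|D_s(\hat\theta_t)|>\sqrt{B_T}$, which is impossible. The number of exceptional times is thus bounded.

At an exceptional time, $X_{t+1}\le CX_t+|w_{t+1}|$. At any other time, $X_{t+1}\le(1-\gamma_0)X_t+C\sqrt{B_T}+|w_{t+1}|$. Since $w_t^2=O(\log t)$, it follows that $\max_{t\le T}X_t^2\le C(B_T+\log T)$.

Lemma 3 for $D_t$, together with (16), gives $B_T\le C\log(T\max_{t\le T}X_t^2)$. Consequently
$$B_T+\max_{t\le T}X_t^2=O(\log T).$$
Apply Lemma 5 to $d_{s,t}=D_s(\hat\theta_t)$, with $O(\eta^{-d})$ parameter cells of diameter $\eta$. It gives $\mathcal R_T\le C(\eta^{-d}+\eta^2T)\log T$. Taking $\eta=T^{-1/(d+2)}$ yields $\mathcal R_T=O(T^{1-c})$.

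*Step 2: comparison with the optimal closed loop.* By (4), $\sum_{s<t}|x_s-\bar x_s|^2=O(t^{1-c})$. Both $|x_t|$ and $|\bar x_t|$ are $O(\sqrt{\log t})$, so
$$\omega_t:=e^{a|x_t|}+e^{a|\bar x_t|}=t^{o(1)}.$$
These two bounds and (7) transfer the ergodic theorem from $\bar x_t$ to $x_t$. Thus $\sum_{s<t}\omega_s^m=O(t)$ for each $m$, and $t^{-1}\sum_{s<t}\kappa_{x_s}\otimes\kappa_{x_s}\to\Sigma$ in Hilbert–Schmidt norm.

They also give $\sum_s\|\kappa_{x_s}-\kappa_{\bar x_s}\|_H^2/(s+1)<\infty$. By martingale convergence and Kronecker's lemma, $t^{-1/2}\sum_{s<t}\kappa_{x_s}w_{s+1}=Z_t+o(1)$. Lemma 1 now shows that, uniformly in $\theta$ and with $h=\sqrt t\,g_\theta$,
$$\sum_{s<t}g_\theta(x_s)^2=(1+o(1))\|h\|^2,\qquad \sum_{s<t}g_\theta(x_s)w_{s+1}=\langle Z_t,h\rangle+o(\|h\|). \tag{17}$$
Stationary ergodic square-integrable martingale differences in a separable Hilbert space obey the law of the iterated logarithm [16]. Hence $\|Z_t\|_H^2=O(\ell_t)$.

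Write $D_t(\theta)=g_\theta(x_t)+a_t(\theta)$, where
$$a_t(\theta)=\int_{\psi_*(x_t)}^{u_t}[\partial_uf(\theta,x_t,u)-\partial_uf(\theta^*,x_t,u)]\,du. \tag{18}$$
The gain bounds make $|z_t|$ comparable to $|u_t-\psi_*(x_t)|$, which is at most $|g_{\hat\theta_t}(x_t)|/b$. Therefore
$$|z_t|\le C\omega_t\|g_{\hat\theta_t}\|,\qquad |a_t(\theta)|\le C|z_t|,\qquad |a_t(\theta)-a_t(\vartheta)|\le C\omega_t|z_t||\theta-\vartheta|. \tag{19}$$
From now on $A_t$ and $N_t$ refer to this field, and $\Lambda_t=A_t-2N_t$. On $\Theta_0$, one has $\Lambda_t=Q_t-Q_t(\theta^*)$.

*Step 3: a recursion over dyadic blocks.* Let $I_k=[2^k,2^{k+1})$, and put
$$G_k=\max_{t\in I_k}\|g_{\hat\theta_t}\|,\qquad v_k=2^kG_k^2,\qquad \rho_k=\sum_{t\in I_k}z_t^2,\qquad \bar B_k=B_{2^{k+1}}.$$
For $\theta=\hat\theta_t$ with $t\in I_k$, sum the inequality $g_\theta(x_s)^2\le2D_s(\theta)^2+Cz_s^2$ over $s\in I_{k-1}$. By (17), $v_k\le C(\bar B_k+\rho_{k-1})$ for large $k$.

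To bound $\rho_k$, assume $G_k>0$, since otherwise $\rho_k=0$. For $t\in I_k$, the pair $(\hat\theta_t,g_{\hat\theta_t}/G_k)$ lies in a compact subset of $\Theta\times H$ that does not depend on $k$. Split that set into $m_\eta$ cells of diameter at most $\eta$. For $s\le t$ in one cell, (7) and (19) give
$$|D_s(\hat\theta_s)-D_s(\hat\theta_t)|\le C\eta G_k\omega_s^2.$$
Also $\max_{I_k}z_s^2=o(v_k)$. Lemma 5 therefore yields
$$\rho_k\le2m_\eta\bar B_k+(C\eta^2+o(1))v_k.$$
For small $\eta$ and large $k$, the two bounds combine to give $v_k\le C\bar B_k+v_{k-1}/2$. Hence $v_k=O(\bar B_k)=O(k)$.

By (19), $\sum_{I_k}\omega_s^2z_s^2\le Cv_k$. Thus Lemma 3 applies to $a_t$ with $V_t=C\log^2(t+2)$.

For $t<2^{k+1}$, both $t\|g_{\hat\theta_t}\|^2$ and $A_t(\hat\theta_t)$ are $O(\bar B_k)$, the latter because $a_s=D_s-g_\theta(x_s)$. Inserting (15) and (17) into (16) gives $\bar B_k\le C(\bar B_k\log k)^{1/2}$. So $\bar B_k=O(\log k)$. With $h_t=\sqrt t\,g_{\hat\theta_t}$,
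$$\|h_t\|^2+A_t(\hat\theta_t)=O(\ell_t),\qquad \sum_{s\in I_k}\omega_s^2z_s^2=O(\log k),\qquad z_t\to0. \tag{20}$$
Since $|\psi(\theta,x)-\psi_*(x)|\le|g_\theta(x)|/b$, this proves the rate for the control law.

*Step 4: separation of the two time scales.* Define
$$\bar a_t=\max\{|a_t(\theta)|:\theta\in\Theta,\ A_t(\theta)\le\ell_t^3\},$$
and let $\theta_t$ attain the maximum. Lemma 5 for $d_{s,t}=a_s(\theta_t)$, with (19) and (20), bounds $\sum_{t<T}\bar a_t^2$ by $C\ell_T^3(\eta^{-d}+\eta^2\log T)$. Optimizing $\eta$ gives
$$\sum_{t<T}\bar a_t^2=O\bigl(\ell_T^3(\log T)^{d/(d+2)}\bigr). \tag{21}$$
Let $\alpha_t=\sum_{t^-/2\le s<t}\bar a_s^2$, and call $t$ *bad* if $\alpha_t>\ell_t^{-2}$. Interchanging sums gives $\sum_{t<T}\alpha_t/t\le C\ell_T\sum_{s<T}\bar a_s^2$. Hence, for each $m\ge0$,
$$\mathbb A_T[\ell_t^m\mathbf 1\{t\text{ is bad}\}]\to0. \tag{22}$$

Let $U_t=\{\theta\in\Theta:A_t(\theta)\le\ell_t^{5/2}\}$. For large $t$ and $\theta\in U_t$, one has $|a_s(\theta)|\le\bar a_s$ whenever $t^-/2\le s\le t$. Let $t\to\infty$ through times that are not bad, and put $h=\sqrt t\,g_\theta$. Splitting the next sum at $t^-$ and using Cauchy–Schwarz and (17) gives
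$$\Bigl|\sum_{s<t}g_\theta(x_s)a_s(\theta)\Bigr|\le C\|h\|\Bigl(\sqrt{\ell_t^{5/2}/\log t}+\sqrt{\alpha_t}\Bigr)=o(\|h\|).$$
Next apply (15) at times $t$ and $t^-$, with $\tau$ the power of two in $(t^-/2,t^-]$. Since $\alpha_t\ell_t\to0$, it gives $\Lambda_t(\theta)-\Lambda_{t^-}(\theta)\to0$. Together with (17), this proves that, uniformly in $\theta\in U_t$,
$$Q_t(\theta)-Q_t(\theta^*)=\|h\|^2-2\langle Z_t,h\rangle+\Lambda_{t^-}(\theta)+o(1+\|h\|^2). \tag{23}$$
By (14), moving $\theta$ by at most $t^{-c}$ changes $A_t$ and $\Lambda_{t^-}$ by $o(1)$.

Lemma 2 with $\tau=t^{-1/3}$ provides $\theta^0\in\Theta_0$ within $t^{-c}$ of $\hat\theta_t$. Both points lie in $U_t$ by (20). Comparing them in (23) gives $\|h_t\|\le C(1+\|Z_t\|_H)$ when $t$ is not bad. At bad times, use (20) and (22). Lemma 4 and Step 2 then give, for each $m\ge1$,
$$\mathbb A_T\bigl[(\|h_t\|+\|Z_t\|_H+\omega_t)^m\bigr]=O(1). \tag{24}$$
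Since $tz_t^2\le C\omega_t^2\|h_t\|^2$, it follows that $\mathcal R_T=O(\log T)$. ∎

### 5.4 Proof of Theorem 2

The estimate $\hat\theta_t$ depends on the current regressor, and it may jump between distant near-minimizers. Convexity will show that such jumps have no first-order effect.

*Step 1: the Gaussian problem.* For $\zeta\in H$, put
$$\Phi_\Lambda(\zeta)=\max_{\mathcal K}\{2\langle\zeta,h\rangle-\|h\|^2-\Lambda(\theta)\}+\min_{\Theta_0}\Lambda.$$
The maximum exists by Lemma 1. Each $K_\theta$ is a cone, so every maximizer satisfies $\|h\|^2=\langle\zeta,h\rangle$, and hence $\|h\|_H\le C\|\zeta\|_H$. Thus $\Phi_\Lambda$ is convex and, uniformly in $\Lambda$,
$$0\le\Phi_\Lambda(\zeta)\le C\|\zeta\|_H^2,\qquad |\Phi_\Lambda(\zeta)-\Phi_\Lambda(\zeta')|\le C(\|\zeta\|_H+\|\zeta'\|_H)\|\zeta-\zeta'\|_H. \tag{25}$$
For $0<\eta\le1$, define
$$F^\pm(\Lambda,\zeta,x)=\pm\frac{\Phi_\Lambda(\zeta\pm\eta\kappa_x)-\Phi_\Lambda(\zeta)}{2\eta}.$$
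Then $F^-\le F^+$, and $|F^\pm|\le C(1+\|\zeta\|_H)e^{2a|x|}$ uniformly in $\Lambda$ and $\eta$. Suppose $(\theta,h)\in\mathcal K$ comes within $\epsilon$ of the maximum at $\zeta$. Using this pair as a candidate at $\zeta\pm\eta\kappa_x$ gives
$$F^--\frac\epsilon{2\eta}\le h(x)\le F^++\frac\epsilon{2\eta}. \tag{26}$$

We claim that
$$\chi(\eta):=\sup_\Lambda\mathbb E\bigl[(F^+-F^-)^2(\Lambda,Z,\bar x)\bigr]\to0\qquad(\eta\to0). \tag{27}$$
If $v=\sigma^2\Sigma v'$, the Cameron–Martin formula says that $Z\pm\eta v$ has density $\exp(\pm\eta\langle Z,v'\rangle-\eta^2\sigma^2\|v'\|^2/2)$ relative to $Z$. The sum of the two densities differs from $2$ by $O(\eta^2)$ in $L^2$. By (25),
$$\sup_\Lambda\mathbb E[\Phi_\Lambda(Z+\eta v)+\Phi_\Lambda(Z-\eta v)-2\Phi_\Lambda(Z)]\le C_v\eta^2.$$
Such vectors $v$ are dense in $H$, because $\Sigma$ is self-adjoint and injective. By (25), replacing $\kappa_x$ by $v$ changes $F^\pm$ by at most
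$$C(\|Z\|_H+\|v\|_H+\|\kappa_x\|_H)\|v-\kappa_x\|_H.$$
Hence $\sup_\Lambda\mathbb E(F^+-F^-)(\Lambda,Z,x)\to0$ for every $x$. Dominated convergence in $x$ and Hölder's inequality prove (27).

Now use (26) with $\epsilon=0$. The maximizing functions form a set whose squared diameter in $L^2(\mu)$ has mean at most $\chi(\eta)$ for every $\eta$. So $h_\Lambda$ is almost surely unique. Moreover, $\mathbb E(h_\Lambda(\bar x)-F^+)^2\le\chi(\eta)$, which gives
$$\sup_\Lambda\bigl|\mathfrak D(\Lambda)-\mathbb EF^+(\Lambda,Z,\bar x)^2\bigr|\le C\sqrt{\chi(\eta)}. \tag{28}$$

*Step 2: the estimator nearly solves the local problem.* Fix $M\ge1$ and $0<\epsilon<1$. Let $t$ be large and not bad, with $\|Z_t\|_H\le M$. Consider (10) with $Z$ replaced by $Z_t$ and with $\Lambda=\Lambda_{t^-}$. Let $(\theta',h')$ be a maximizer.

Then $\|h'\|\le CM$, and comparison with $(\theta^*,0)$ gives $\Lambda_{t^-}(\theta')\le CM^2$. By (15), $A_{t^-}(\theta')=O(\ell_t)$. The interval $[t^-,t]$ meets $O(\ell_t)$ dyadic blocks, so (19) and (20) give $A_t(\theta')=O(\ell_t^2)$.

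Apply both parts of Lemma 2 with $\tau=t^{-1/2}$, recalling that $\|h_t\|\le CM$. The converse part approximates $(\theta',h')$ by a parameter $\theta$, which lies in $U_t$ by (14). The direct part approximates $(\hat\theta_t,h_t)$ by a pair $(\theta^0,h^0)\in\mathcal K$.

Insert (23) into $Q_t(\hat\theta_t)\le Q_t(\theta)+e_t$, and use (8), (14) and $e_t\to0$. It follows that $(\theta^0,h^0)$ comes within $C_M\epsilon$ of the maximum. Write $F_t^\pm=F^\pm(\Lambda_{t^-},Z_t,\bar x_t)$. Since $\|h_t-h^0\|_H\le\epsilon$, (26) gives
$$|h_t(\bar x_t)-F_t^+|\le F_t^+-F_t^-+C_M\epsilon(\omega_t+\eta^{-1}).$$

By (22) and (24), the excluded times have upper logarithmic density at most $C/M^2$. By Cauchy–Schwarz and (24), their limiting contribution to $\mathbb A_T[(h_t(\bar x_t)-F_t^+)^2]$ is at most $C/M$.

For fixed $\eta$, Lemma 4 applies to $(F^+-F^-)^2$ and to $(F^+)^2$, by (7) and (25). Letting $\epsilon\to0$ and then $M\to\infty$ therefore gives
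$$\limsup_T\mathbb A_T[(h_t(\bar x_t)-F_t^+)^2]\le2\chi(\eta).$$
Combine this with Lemma 4 for $(F^+)^2$ and with (28). Letting $\eta\to0$ along a sequence yields
$$\mathbb A_T[h_t(\bar x_t)^2-\mathfrak D(\Lambda_{t^-})]\to0. \tag{29}$$

*Step 3: return to the regret.* The identity $z_t=-D_t(\hat\theta_t)$ reads
$$-\sqrt t\,z_t=h_t(\bar x_t)+[h_t(x_t)-h_t(\bar x_t)]+\sqrt t\,a_t(\hat\theta_t).$$
The squares of the last two terms have vanishing logarithmic averages. For the middle term, this follows from (7), (20) and the bound on $\sum|x_s-\bar x_s|^2$. For the last term it follows from (21), since $|a_t(\hat\theta_t)|\le\bar a_t$ eventually. By (24) and (29),
$$\mathcal R_T=\sum_{3\le t<T}\frac{\mathfrak D(\Lambda_{t^-})}t+o(\log T).$$
Finally, $\sum_{t:\,t^-=s}1/t=(1+o(1))/s$, $\log T^-\sim\log T$, and $\mathfrak D$ is bounded. Reindexing the sum gives (11). ∎

### 5.5 Proof of Theorem 3

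*Step 1: the regulator keeps making errors.* Maximizing (10) first over $h$ shows that $\|h_\Lambda\|=m(K_\theta)$, where $\theta$ maximizes $m(K_\theta)^2-\Lambda(\theta)$. Hence $\|h_\Lambda\|\ge m(K_\vartheta)$ for every minimizer $\vartheta$ of $\Lambda$. The criterion $Q_t$ depends on the parameter only through the model function. Therefore
$$\mathfrak D(\Lambda_t)\ge\sigma^2\delta(\bar K_{\vartheta_t}),\qquad \vartheta_t\in\operatorname*{arg\,min}_{\Theta_0}\Lambda_t. \tag{30}$$
Each $\vartheta\in\Theta_0$ is a limit of parameters $\theta_j\notin\Theta_0$. By Lemma 1, a subsequence of $g_{\theta_j}/\|g_{\theta_j}\|$ converges, so $K_\vartheta$ contains a ray. A ray has statistical dimension $1/2$. Thus $\delta_-\ge1/2$, and Theorem 2 gives $\liminf\mathcal R_T/\log T\ge\sigma^2/2$.

*Step 2: these errors identify the gain.* Fix $\theta\in\Theta_0\setminus\Theta_1$, and let $W_\eta=\{x:|\beta_\theta(x)|\le\eta(1+|x|)\}$. By Assumption 4, $\mu(W_\eta)\to0$ as $\eta\to0$.

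The empirical law of $x_s$ converges weakly to $\mu$, and $W_\eta$ is closed. So the times with $x_s\in W_\eta$ have upper density, and hence upper logarithmic density, at most $\mu(W_\eta)$. By (24) and Cauchy–Schwarz, they contribute at most $(C\mu(W_\eta)^{1/2}+o(1))\log T$ to $\mathcal R_T$. Fix $\eta$ so small that this is eventually below $\mathcal R_T/2$.

Recall that $\partial_u^2f$ is bounded and $z_s\to0$. By (2) and (18), there is a neighborhood of $\theta$ on which $|a_s(\vartheta)|\ge c\eta|z_s|$ for all large $s$ with $x_s\notin W_\eta$. Hence $A_T\ge c\log T$ on that neighborhood for large $T$.

By (20), every limit point of $\hat\theta_t$ lies in $\Theta_0$, and $A_t(\hat\theta_t)=O(\ell_t)$. Every limit point therefore lies in $\Theta_1$.

*Step 3: the constants.* By (15), $\Lambda_t\ge A_t/2-O(\ell_t)$. Thus $\Lambda_t\to\infty$ uniformly on compact subsets of $\Theta_0\setminus\Theta_1$, whereas $\Lambda_t(\theta^*)=0$. It follows that $\vartheta_t$ approaches $\Theta_1$, and (30) gives $\liminf\mathfrak D(\Lambda_t)\ge\sigma^2\delta_-$.

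For a fixed value of $Z$, a maximizing $\theta$ in (10) satisfies $\Lambda_t(\theta)\le C\|Z\|_H^2$, so it also approaches $\Theta_1$. Closedness of $\mathcal K$ and Lemma 1 give
$$\limsup_t\|h_{\Lambda_t}\|\le m\Bigl(\bigcup_{\theta\in\Theta_1}K_\theta\Bigr).$$
Since $\|h_{\Lambda_t}\|\le C\|Z\|_H$, the reverse Fatou lemma yields $\limsup\mathfrak D(\Lambda_t)\le\sigma^2\delta_+$. Theorem 2 completes the proof. ∎

### 5.6 Proof of Corollary 1

(i) Here $g_\theta=c[\phi(\vartheta,\cdot)-\phi(\vartheta^*,\cdot)]$ and $\beta_\theta=c-c^*$. Thus $\bar K_\theta=\operatorname{sign}(c)K$ on $\Theta_0$, and $\bigcup_{\Theta_1}K_\theta=\operatorname{sign}(c^*)K$. Symmetry of $Z$ gives $\delta_-=\delta_+=\delta(K)$, and Theorem 3 applies.

(ii) By (2) and dominated convergence, $\theta\mapsto g_\theta$ is continuously differentiable into $L^2(\mu)$ near $\theta^*$. Choose local coordinates $(\theta',\theta'')\in\mathbb R^{d-r}\times\mathbb R^r$ in which $\Theta_0=\{\theta''=0\}$. The derivatives in $\theta'$ vanish on $\Theta_0$. The $r$ derivatives in $\theta''$ are therefore linearly independent at $\theta^*$, and hence nearby. Their span is $K_\theta$ for every $\theta\in\Theta_0$ near $\theta^*$. So $\delta_+=r\le\delta_-$, and Theorem 3 applies. ∎

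## 6 Conclusion

For set-point regulation under Assumptions 1–4 and a vanishing tolerance, the regret of the nonlinear least-squares regulator has been determined to leading order. It is governed by the tangent cones of the model family and by the evidence that the regulator gathers from its own errors. A logarithm law holds for regular models and for singular networks with an additive input and a constant gain. When the cones change with the unidentified gain, the law can fail.

The analysis does not cover ReLU networks, heavy-tailed noise or time-varying references, and it does not address the cost of global minimization.

## Appendix A. Failure of the logarithm law

### A.1 Proof of Proposition 1

Assumptions 1–4 hold by Remarks 1 and 2. The true plant is $y_{t+1}=u_t+w_{t+1}$, so $\psi_*=0$, $z_t=u_t$ and $\mu=N(0,I_3)$. Identify linear functions of $x$ with their coefficient vectors. Then
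$$g_\theta=(a_1b_2,\ a_2b_1,\ a_2b_2),\qquad \beta_\theta=a_1b_1=:\beta.$$
On these functions, $\langle Z,h\rangle$ is the scalar product of $h$ with a standard Gaussian vector $(\zeta_1,\zeta_2,\zeta_3)$.

*Step 1: the cones.* If $\theta\in\Theta_0$ and $\beta\ne0$, then $a_2=b_2=0$ and $K_\theta=\mathbb R^2\times\{0\}$. Every $\beta\in[-\frac14,\frac14]$ occurs in $\Theta_0$.

At $\theta=0$, any $h$ with $h_3\neq0$ equals $\tau^{-1}g_{\theta}$ for
$$(a_1,a_2,b_1,b_2)=\sqrt\tau\,(h_1/h_3,\ 1,\ h_2,\ h_3).$$
Since $K_0$ is closed, $K_0=\mathbb R^3$. Thus $\delta_-=2$ and $\delta_+=3$, and Theorem 3 gives
$$2-o(1)\le\mathcal R_T/\log T\le3+o(1). \tag{31}$$

*Step 2: the penalty.* Realize the noise as the unit increments of a Brownian motion. The Dambis–Dubins–Schwarz theorem gives $\sum_{s<t}u_sw_{s+1}=W(\mathcal R_t)$ for a standard Brownian motion $W$. On $\Theta_0$,
$$\Lambda_t=\beta^2\mathcal R_t-2\beta W(\mathcal R_t).$$
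Since $W(s)/s\to0$, its minimum is eventually $-\xi_t^2$, where $\xi_t=W(\mathcal R_t)/\sqrt{\mathcal R_t}$.

Problem (10) therefore compares $\zeta_1^2+\zeta_2^2+\xi_t^2$, obtained by fitting the gain, with $\zeta_1^2+\zeta_2^2+\zeta_3^2$, obtained at $\beta=0$. Hence, for large $t$,
$$\mathfrak D(\Lambda_t)=2+\Upsilon(|\xi_t|),\qquad \Upsilon(v)=\mathbb E[\zeta_3^2\mathbf 1\{|\zeta_3|>v\}].$$
The function $\Upsilon$ decreases continuously from $1$ to $0$.

*Step 3: oscillation.* Fix a small $\epsilon>0$, and consider the events
$$\{|W(s)|\le\epsilon\sqrt s\ \text{ on }[\epsilon2^j,2^j]\},\qquad \{|W(s)|\ge\sqrt s/\epsilon\ \text{ on }[\epsilon2^j,2^j]\}.$$
Each has a positive probability that does not depend on $j$. Brownian scaling is ergodic, so each occurs for infinitely many $j$ almost surely.

Let $T_j$ be the last time with $\mathcal R_{T_j}\le2^j$. By (31), the times with $\mathcal R_t<\epsilon2^j$ have weight at most $2\epsilon$ in $\mathbb A_{T_j}$ for large $j$. On the first event, Theorem 2 gives
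$$\mathcal R_{T_j}/\log T_j\ge2+(1-2\epsilon)\Upsilon(\epsilon)-o(1).$$
On the second, it gives
$$\mathcal R_{T_j}/\log T_j\le2+2\epsilon+\Upsilon(1/\epsilon)+o(1).$$
Letting $\epsilon\to0$ shows that the upper limit is $3$ and the lower limit is $2$. The increments of $\mathcal R_T/\log T$ tend to zero, so every intermediate value is a limit point. ∎

## Appendix B. Proof of Lemmas 3 and 4

### B.1 Proof of Lemma 3

The scalar case of [17, Theorem 1] states the following. For adapted $b_s$ and $\epsilon,v>0$, with probability at least $1-e^{-v}$, for all $t$,
$$\Bigl(\sum_{s<t}b_sw_{s+1}\Bigr)^2\le\nu\Bigl(\epsilon+\sum_{s<t}b_s^2\Bigr)\Bigl[2v+\log\Bigl(1+\epsilon^{-1}\sum_{s<t}b_s^2\Bigr)\Bigr].$$
For $j\ge1$, take a $2^{-j}$-net $\mathcal N_j$ of $\Theta$ with $O(2^{jd})$ points. Apply the inequality, with $\epsilon=4^{-j}$ and $v=(2d+2)j+i$, to two families:

- $b_s=a_s(\theta)-a_s(\vartheta)$, for $\theta,\vartheta\in\mathcal N_j\cup\mathcal N_{j+1}$;
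- $b_s=a_s(\theta)\mathbf 1\{s\ge\tau\}$, for $\theta\in\mathcal N_j$ and $\tau\in\{0\}\cup\{2^k:0\le k\le2^j\}$.

The total failure probability over all $j$ is $O(e^{-i})$. Almost surely, all these inequalities hold for some finite $i$.

For net points at distance $O(2^{-j})$, the first family gives $|N_t(\theta)-N_t(\vartheta)|\le CV_t2^{-j}\sqrt j$. Summing along successive nets proves the bound for $N_t$ in (14). The bound for $A_t$ follows from $|A_t(\theta)-A_t(\vartheta)|\le CV_t|\theta-\vartheta|$.

For (15), choose $j$ with $V_t^4\le2^j<2V_t^4$. Then $\tau\le t\le2^{2^j}$, and the second family proves (15) on $\mathcal N_j$. By (14), passing to the nearest net point changes $A$ and $N$ by $O(V_t^{-1})$ at both $\tau$ and $t$. This proves (15) on $\Theta$. ∎

### B.2 Proof of Lemma 4

Burkholder's inequality in Hilbert space bounds every moment of $\|Z_t\|_H$ uniformly in $t$. Thus $F_t=F(\Lambda_{t^-},Z_t,\bar x_t)$ has uniformly bounded moments.

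*Step 1: conditional centering.* Let $\xi_t=F_t-\mathbb E[F_t\mid\mathscr F_{t^-}]$. Then $\mathbb E\xi_s\xi_t=0$ for $s\le t^-$, so $\mathbb E(\mathbb A_T[\xi_t])^2=O(\ell_T/\log T)$. This is summable along $T_j=\lceil e^{j^2}\rceil$. Also,
$$\mathbb E\Bigl(j^{-2}\sum_{T_j\le t<T_{j+1}}|\xi_t|/t\Bigr)^2=O(j^{-2}).$$
The Borel–Cantelli lemma gives $\mathbb A_T[\xi_t]\to0$ almost surely.

*Step 2: removal of the remote past.* Recompute $(Z_t,\bar x_t)$ after replacing $(w_s)_{s\le t^-}$ by an independent copy. The new pair has the same law and is independent of $\mathscr F_{t^-}$. By (4), (7) and orthogonality of martingale increments, its $L^2$ distance from the original pair is $O((t^-/t)^{1/2})$.

Put $\bar F_t(\Lambda)=\mathbb EF(\Lambda,Z_t,\bar x_t)$. It follows that
$$\mathbb E\bigl|\mathbb E[F_t\mid\mathscr F_{t^-}]-\bar F_t(\Lambda_{t^-})\bigr|=O((\log t)^{-1/2}).$$
Since $\sum_tt^{-1}(\log t)^{-3/2}<\infty$, Kronecker's lemma shows that this difference has vanishing logarithmic average almost surely.

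*Step 3: the Gaussian limit.* The central limit theorem for stationary ergodic martingale differences gives convergence of the finite-dimensional projections of $Z_t$ to those of $Z$. The sequence is tight, because each $Z_t$ has the same trace-class covariance $\sigma^2\Sigma$.

By (4), $\bar x_t$ is within $o(1)$ in $L^2$ of a function of the last $\lfloor\sqrt t\rfloor$ noise values. The corresponding terms of $Z_t$ tend to zero in $L^2$. Hence $(Z_t,\bar x_t)$ converges in law to the independent pair $(Z,\bar x)$.

Skorokhod's representation, the moment bounds and the Lipschitz condition now give $\sup_\Lambda|\bar F_t(\Lambda)-\bar F(\Lambda)|\to0$. Together with Steps 1 and 2, this proves the lemma. ∎
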